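# Annealing Quantised Neural Networks Out of Order: How Many Limits Does a Network Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise annealing turns a smooth network into a quantised neural network (QNN) by shrinking the noise that regularises each of its $L$ layers. The known convergence guarantee covers layers annealed from the input to the output. We ask what happens under the other orders, and determine exactly which orders lead to the same decisions for every network. Under uniform or triangular noise, all orders are equivalent. Under normal noise, no two of the $L!$ orders are. Under logistic noise, there are $1,2,5,15,54,235,\dots\sim(L-1)!$ classes, and no fully supported noise has fewer. We also count the limits of the features. For a wide random ternary network the answer changes: there are exactly $2^{L-1}$ limits, they are the same for all light-tailed noises, and a lexicographic algorithm computes them. Only the input-to-output order recovers the quantised features.

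## 1. Introduction

QNNs replace floating-point operands with small integers, which makes them attractive for devices with little memory and energy. Their activation functions are discontinuous, so training usually goes through a smooth substitute. The substitute can be confined to the backward pass, as in the straight-through estimator [1]. It can also be used in both passes and sharpened until it becomes a step.

Sharpening a deep network means taking one limit per layer, and these limits need not commute. The obstruction is a *tie*, a neuron whose input lies exactly on its threshold. Ties are negligible for real-valued weights but common in integer arithmetic: a random ternary layer of width $n$ has about $\sqrt n$ of them.

**Background & related work.** The Whetstone method sharpens layers from the input to the output [2]. Progressive freezing uses the same order to keep gradients from being blocked [3]. Additive noise annealing (ANA) describes the smooth substitute as the expectation of a noisy quantiser [4, 5]. For continuous layer maps, the composed expectations converge regardless of the relative rates [4]. For Heaviside activations, Spallanzani, Leonardi and Benini prove *compositional convergence* when the layers near the input converge sufficiently fast [5]. Their experiments compare uniform, triangular, normal and logistic noise, and find that synchronisation matters much more than the noise type. Related results on smoothed programs [6] and zero-temperature networks [7] make assumptions that exclude ties.

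These results give conditions for reaching one intended limit. To our knowledge, the other limits have not been classified. How many are there, and does the noise type affect them?

Our proofs borrow several tools. O-minimality was applied to sigmoidal networks in [8], and multiplication by finite differences is standard in approximation theory [9]. Breaking ties with ordered infinitesimals is the idea of symbolic perturbation [10]. The square-root amplification of small differences by random sign layers is familiar from mean-field analyses [11, 12].

**Main contributions.**

- We characterise the equivalent annealing orders, and count the classes, for each of the four noise types of ANA.
- We show that logistic noise distinguishes the fewest orders among fully supported noises, and that normal noise distinguishes all of them.
- We show that one ternary network can converge to an arbitrarily prescribed Boolean function on each class.
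- We give an algorithm for the limits of wide random ternary networks, prove that there are exactly $2^{L-1}$, and determine how far apart they are.

Section 2 classifies the orders, Section 3 describes the algorithm, and Section 4 applies it to random networks. Section 5 concludes. All proofs are in Appendix A.

## 2. Analysing annealing orders

### 2.1. Regularised networks and their limits

Let $\nu$ be a noise with even density $\mu$, and set
$$g(z):=\mathbb E[\operatorname{sgn}(z-\nu)],\qquad \bar g:=1-g .$$
Noise of scale $\lambda$ regularises the sign function into $s\mapsto g(ts)$, where $t:=1/\lambda$ is the **sharpness**. This is the expectation strategy of [5] with zero-mean noise, written with levels $\pm1$ in place of $0,1$. We put $\operatorname{sgn}0=0$, since $g(0)=0$. Up to a constant factor in $t$, logistic noise gives $g=\tanh$ and normal noise gives $g=\operatorname{erf}$.

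A noise is **fully supported** if $\mu$ is continuous, positive, and tends to zero at infinity. It is **light-tailed** if, in addition, $\bar g(cz)/\bar g(z)\to0$ as $z\to\infty$ for every $c>1$. Logistic and normal noise are light-tailed.

Given an input $\mathbf x_0$, a **regularised network** computes the **features**
$$\mathbf x_\ell=g(t_\ell\,\mathbf s_\ell),\qquad \mathbf s_\ell=\mathbf W_\ell\mathbf x_{\ell-1}+\mathbf b_\ell,\qquad \ell=1,\dots,L .$$
A **read-out** is an affine function $y$ of $\mathbf x_L$, and its **decision** is $\operatorname{sgn}y$. The **quantised network** uses $\operatorname{sgn}\mathbf s_\ell$ in every layer. A network is **ternary** if its weights lie in $\{-1,0,1\}$ and its biases are integers.

An **annealing order** is a list $\tau=(\ell_1,\dots,\ell_L)$ of the layers, from the one annealed fastest to the one annealed slowest. Layer $i$ **precedes** layer $j$ if it occurs earlier in the list. The **forward order** is $(1,\dots,L)$.

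A property of $(t_1,\dots,t_L)$ holds **eventually** along $\tau$ if it holds for all large $t_{\ell_L}$, then for all large $t_{\ell_{L-1}}$, and so on down to $t_{\ell_1}$. Each "large" may depend on the values already chosen. We write $f\to c$ **along** $\tau$ if $|f-c|<\varepsilon$ holds eventually for every $\varepsilon>0$.

**Proposition 1.** *Let the noise be uniform, triangular, logistic or normal. Fix a network, an input and an order $\tau$, and let $f$ be a feature or a decision. Then:*

*(i) the iterated limit $\lim_{t_{\ell_L}\to\infty}\cdots\lim_{t_{\ell_1}\to\infty}f$ exists, and $f$ converges to it along $\tau$;*

*(ii) there is a function $H$ such that $f$ has this limit under every schedule in which all sharpnesses tend to infinity and $t_{\ell_j}\ge H(t_{\ell_{j+1}})$ for all $j<L$;*

*(iii) for uniform and triangular noise, the limit is the value of $f$ in the quantised network.*

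Thus, an order stands for all schedules whose rates are sufficiently separated. Along the forward order, the features converge to the quantised ones by continuity. Other orders can behave differently. For a fully supported noise, take $x_1=g(t_1)$ and
$$x_2=g\big(t_2(x_1-1)\big)=-g\big(t_2\,\bar g(t_1)\big).$$
Then $x_2\to0$ along $(1,2)$, while $x_2\to-1$ along $(2,1)$.

### 2.2. Which orders can a network tell apart?

Two orders are **decision-equivalent** if every decision has the same limit along both, for all real-weighted networks with $L$ layers and all inputs.

Call a layer a **record** if it precedes all the layers closer to the input. In particular, layer $1$ is a record. Cutting $1,\dots,L$ just before each record gives the **blocks** of the order. Its **block pattern** consists of the blocks and the relative order inside each block. For example, $(2,1,3)$ and $(2,3,1)$ have the same block pattern, with blocks $\{1\}$ and $\{2,3\}$.

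**Theorem 2.**

*(i) For every fully supported noise, there is a ternary network of width $O(L^3)$ with the following property. If two orders have different block patterns, one of its decisions converges to $+1$ along one order and to $-1$ along the other.*

*(ii) For logistic noise, two orders are decision-equivalent if and only if they have the same block pattern.*

*(iii) For normal noise, any two distinct orders give opposite decisions on some ternary network.*

Put differently, a logistic record hides how the annealing rates on its two sides compare, and a normal record does not. The reason lies in the tails. A record passes on only the signs of its inputs $s$ and the small remainders $\bar g(t|s|)$. As $z\to\infty$,
$$\frac{\bar g(2z)}{\bar g(z)^2}\to\frac12\quad\text{(logistic)},\qquad\qquad \frac{\bar g(2z)}{\bar g(z)^4}\sim\frac{\pi^{3/2}}2\,z^3\quad\text{(normal)}.\tag{1}$$
In the normal case, cancelling the exponentials leaves a power of the input, which later layers can recover.

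### 2.3. Counting the limits

Two orders are **feature-equivalent** if $\mathbf x_L$ has the same limit along both, for all networks and inputs. Let $d_L$ and $f_L$ be the numbers of decision classes and feature classes, with $d_0=f_0=1$.

A block of size $j$ has $(j-1)!$ internal orders, because its record comes first. Every choice of blocks and internal orders occurs: anneal the blocks from last to first. The number of block patterns is therefore given by
$$a_0=1,\qquad a_L=\sum_{j=1}^L(j-1)!\,a_{L-j}.$$

**Theorem 3.** *Let the noise be logistic or normal. Two orders are feature-equivalent if and only if they start with the same layer $k$, are decision-equivalent on layers $1,\dots,k-1$, and are feature-equivalent on layers $k+1,\dots,L$. Consequently,*
$$f_L=\sum_{k=1}^L d_{k-1}f_{L-k},$$
*and the counts are as follows.*

| Noise | Count | $L=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $L\to\infty$ |
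|---|---|---|---|---|---|---|---|---|---|
| logistic | $f_L$ | 1 | 2 | 5 | 14 | 43 | 146 | 561 | $\sim(L-2)!$ |
| logistic | $d_L=a_L$ | 1 | 2 | 5 | 15 | 54 | 235 | 1237 | $\sim(L-1)!$ |
| normal | $f_L=a_L$ | 1 | 2 | 5 | 15 | 54 | 235 | 1237 | $\sim(L-1)!$ |
| normal | $d_L$ | 1 | 2 | 6 | 24 | 120 | 720 | 5040 | $L!$ |

For uniform and triangular noise, Proposition 1 gives $d_L=f_L=1$.

The limits on different decision classes can also be chosen independently.

**Corollary 4.** *Let the noise be logistic or normal. Assign an arbitrary function $\{\pm1\}^{n_0}\to\{\pm1\}$ to each decision class. There is one ternary network, with $L$ regularised layers followed by three sign layers, that converges along every order to the function assigned to its class.*

## 3. The tie-breaking algorithm

The networks of Theorem 2 rely on exact cancellations. When there are none, the limit follows a simple rule.

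Call layer $\ell\ge2$ **inverted** if it precedes layer $\ell-1$, and let $D(\tau)$ be the set of inverted layers. Every subset of $\{2,\dots,L\}$ occurs, and only the forward order gives the empty set.

A non-inverted layer leaves its ties at zero. An inverted layer is sharp enough to detect the remainders of the previous layer. The largest remainders come from the neurons with the smallest non-zero margins, so those neurons break the ties.

**Algorithm 1.**
*Input:* a ternary network, an integer vector $\mathbf x_0$, a set $D\subseteq\{2,\dots,L\}$.
*Output:* vectors $\mathbf v_1,\dots,\mathbf v_L$, or failure.

Set $\mathbf v_0:=\mathbf x_0$. For $\ell=1,\dots,L$, with $w_{ij}$ and $b_i$ the parameters of layer $\ell$:

1. Give each neuron $i$ a **profile** $\pi_i$, starting with the entry $\pi_{i,0}:=b_i+\sum_j w_{ij}v_{\ell-1,j}$.
2. If $\ell\in D$, append the entries $\pi_{i,q}:=-\sum_{j\in G_q}w_{ij}v_{\ell-1,j}$, where $G_1,\dots,G_M$ are the groups of layer $\ell-1$.
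3. Fail if all profiles are zero. If $\ell\in D$, also fail if some profile is zero or two profiles agree up to sign.
4. Let $v_{\ell,i}$ be the sign of the first non-zero entry of $\pi_i$, or $0$ if there is none.
5. Split the neurons with $v_{\ell,i}\neq0$ into **groups** of equal $v_{\ell,i}\pi_i$. Number the groups in increasing lexicographic order.

**Proposition 5.** *Let the noise be light-tailed. If Algorithm 1 does not fail on $D(\tau)$, then $\mathbf x_\ell\to\mathbf v_\ell$ along $\tau$ for every $\ell$.*

## 4. Results on random networks

### 4.1. Model

Fix $L$ and an input $\mathbf x_0\in\{\pm1\}^n$. All layers have width $n$ and zero biases. The weights are independent and uniform on $\{-1,0,1\}$.

### 4.2. Results & discussion

**Theorem 6.** *With probability tending to one as $n\to\infty$, the following hold simultaneously for all light-tailed noises and all orders $\tau,\tau'$.*

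*(i) The features converge along $\tau$ to the output of Algorithm 1 on $D(\tau)$.*

*(ii) Suppose that $k$ is the first layer on which $D(\tau)$ and $D(\tau')$ differ. For each $\ell\ge k$, the two limits of $\mathbf x_\ell$ differ in a fraction*
$$\Theta\big(n^{-1/2^{\ell-k+1}}\big)$$
*of their coordinates, with constants depending only on $L$.*

*In particular, $\mathbf x_L$ has exactly $2^{L-1}$ limits, and only the forward order yields the quantised features.*

Dependence on the order is therefore typical. One inverted layer changes a fraction of order $n^{-1/2}$ of its own features, then $n^{-1/4}$ of the next layer, then $n^{-1/8}$, and so on. The difference between logistic and normal noise, on the other hand, is invisible to a typical network.

## 5. Conclusions

We classified annealing orders by the limits they produce. Uniform and triangular noise retain nothing of the order, logistic noise retains its block pattern, and normal noise can retain all of it. The features of a wide random ternary network retain only the comparisons between adjacent layers.

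Like compositional convergence, these results concern the forward pass at fixed parameters, and they do not predict trained accuracy. They also need widely separated rates: in the example of Section 2.1, the limit changes when $t_2$ is about $1/\bar g(t_1)$. Two questions remain open. Is there a noise whose number of decision classes lies strictly between $a_L$ and $L!$? Can networks of polynomial size distinguish all orders under normal noise?

## A. Proofs

Asymptotic notation is understood along the order under consideration, except in the proof of Theorem 6 and in the growth estimates for Theorem 3. We write $u\asymp v$ if $u/v$ eventually lies between two positive constants.

Finitely many eventual properties hold together eventually. For a property involving only some variables, only their relative order matters. The definition also gives the following principle.

> **(P)** Suppose that $k$ precedes every layer in a set $J$, and that $\phi(t_k,t_J)\to0$ as $t_k\to\infty$ for each fixed large $t_J$. Then $\phi\to0$ along the order.

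Call $u$ **$k$-small** if eventually $|u|\le\epsilon(t_k)$ for some positive function $\epsilon\to0$. Suppose that $u>0$ is $k$-small and $k$ precedes $j$. Then $t_j\sqrt{\epsilon(t_k)}\to0$ by (P), so $t_ju$ is $k$-small. For a fully supported noise it follows that
$$g(t_ju)\sim g'(0)\,t_ju,\qquad\text{and } g(t_ju)\text{ is positive and }k\text{-small}.\tag{2}$$

A set or function is **definable** if it has a first-order description using real constants, $+$, $\cdot$, $<$, $\exp$ and $\operatorname{erf}$. We use three published facts.

- Every definable subset of $\mathbb R$ is a finite union of points and intervals, because $\exp$ and $\operatorname{erf}$ are Pfaffian [13].
- Consequently, a bounded definable function of one variable has a limit at infinity [14, Ch. 3].
- A definable function of several variables is continuous outside a definable set with empty interior [14, Ch. 3].

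**Lemma 7.** *Fix an order.*

*(i) A definable property either holds eventually or fails eventually.*

*(ii) A bounded definable function has an iterated limit, and converges to it along the order.*

*(iii) A definable property that holds eventually holds on a set*
$$\Omega=\{t:\ t_{\ell_L}\ge R,\ \ t_{\ell_j}\ge H(t_{\ell_{j+1}})\text{ for }j<L\},$$
*where $R\ge1$, and $H$ is continuous and increasing with $H(z)\ge z$.*

*(iv) A real-analytic function on $(0,\infty)^L$ that vanishes eventually vanishes identically.*

*Proof.* We use induction on the number of variables, the case of one variable being immediate. Let $t'$ denote the variables other than $t_{\ell_1}$.

(i) For fixed $t'$, the property holds for all large $t_{\ell_1}$ or fails for all large $t_{\ell_1}$. Which case occurs is a definable property of $t'$.

(ii) The innermost limit $f_1(t')$ of $f$ exists, and is bounded and definable. Moreover, $f-f_1\to0$ by (P).

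(iii) Let $\theta(t')$ be the infimum of the $z\ge1$ such that the property holds for all $t_{\ell_1}>z$, and put $\theta=0$ if there is none. This function is definable and eventually positive. By induction, a definable set with empty interior cannot contain $t'$ eventually. So by (i), $t'$ is eventually a continuity point of $\theta$. By induction again, $\theta$ is positive and continuous on a set $\Omega'$ of the stated form. The sets $\Omega'\cap\{t_{\ell_2}\le z\}$ are compact, so we can enlarge $H$ until $\theta(t')<H(t_{\ell_2})$ on $\Omega'$.

(iv) Eventually in $t'$, the function $f(\cdot,t')$ vanishes on a half-line, and hence everywhere. Thus $f(z,\cdot)$ vanishes eventually for each fixed $z$. ∎

### Proof of Proposition 1

Features and decisions are bounded and definable, so Lemma 7(ii) gives (i). Let $c$ be the limit. Apply Lemma 7(iii) to the properties $|f-c|<1/q$, for $q=1,2,\dots$, obtaining functions $H_q$. Then $H(z):=\max_{q\le z+1}H_q(z)$ proves (ii).

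For (iii), $g(z)=\operatorname{sgn}z$ when $z=0$ or $|z|$ is large. By induction over the layers, the regularised and quantised networks coincide once all $t_\ell$ exceed a constant. ∎

### Proof of Theorem 2(i) and (iii)

Let the noise be fully supported. Put $U_0:=\mathbb Z$, and let $U_\ell$ be the set of integer combinations of $1$ and of the functions $g(t_\ell s)$ with $s\in U_{\ell-1}$. Each element of $U_\ell$ is a read-out of a ternary network with $\ell$ layers. Indeed, an integer weight $w$ can be replaced by $|w|$ copies of its source neuron, working backwards from the output.

We will use the positive signals
$$u_{k,k}:=\bar g(t_k),\qquad u_{k,\ell}:=g(t_\ell u_{k,\ell-1})\in U_\ell\quad(\ell>k).$$
By (2), $u_{k,\ell}$ is $k$-small if $k$ precedes $k+1,\dots,\ell$.

Let $k$ be the layer annealed first among $1,\dots,\ell$. Say that layer $\ell$ **remembers** layer $i$ if there are positive $k$-small elements $A_1,\dots,A_p,B_1,\dots,B_p$ of $U_\ell$ and a positive function $\rho\to0$ such that
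$$\frac{B_1\cdots B_p}{A_1\cdots A_p}\asymp\rho(t_i).\tag{3}$$

**Lemma 8.**

*(a) If $\ell$ is not a record, it remembers itself with $p=1$. It also remembers whatever layer $\ell-1$ remembers, with the same $p$.*

*(b) For normal noise, every layer $\ell$ remembers every $i\le\ell$.*

*Proof.* (a) Here $k<\ell$. With $u:=u_{k,\ell-1}$, take
$$A:=g(t_\ell u),\qquad B:=g\big(t_\ell(1+u)\big)-g(t_\ell).$$
Both are positive, and both are $k$-small because $g$ is Lipschitz. Since $g'$ is continuous and positive, (P) gives $g'(t_\ell(1+\xi))/g'(t_\ell)\to1$ uniformly over $0\le\xi\le\epsilon(t_k)$. Hence $B\sim t_\ell u\,g'(t_\ell)$, and $B/A\asymp g'(t_\ell)\to0$.

For the second claim, apply $s\mapsto g(t_\ell s)$ to every factor in (3). By (2), the common factors $g'(0)t_\ell$ cancel.

(b) By (a) and induction, it suffices to treat a record $\ell$. It remembers itself through $A=\bar g(t_\ell)$ and $B=\bar g(2t_\ell)$.

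Now let $A,B\in U_{\ell-1}$ be positive. Since $\ell$ precedes $1,\dots,\ell-1$, (P) shows that $t_\ell A$ and $t_\ell B$ eventually exceed $\sqrt{t_\ell}$. The asymptotic formula $\bar g(z)\sim e^{-z^2}/(z\sqrt\pi)$ gives (1), and so
$$\frac{\bar g(2t_\ell B)\;\bar g(t_\ell A)^4}{\bar g(2t_\ell A)\;\bar g(t_\ell B)^4}\sim\Big(\frac BA\Big)^3 .$$
The numerator and denominator each have five factors, all positive, $\ell$-small and in $U_\ell$. Applying this to every pair $A_q,B_q$ gives (3) at layer $\ell$, with $5p$ and $\rho^3$ in place of $p$ and $\rho$. ∎

**Lemma 9.** *Let $A_q,B_q\in U_{j-1}$, for $q\le p$, be positive. Suppose that $p=1$, or that the noise is normal. There is $y\in U_j$ with the following property. Along any order in which $k$ precedes $j$, the $A_q,B_q$ are $k$-small, and (3) holds with $i<j$, the sign of $y$ is eventually $+1$ if $i$ precedes $j$ and $-1$ otherwise.*

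*Proof.* Appending $A_1$ to both lists if necessary, assume that $p$ is odd. Then $g^{(p)}(0)\ne0$, and $g^{(p)}(z)$ is positive for large $z$ and tends to zero. For $p=1$ this is full support. For normal noise, $g^{(p)}(z)$ is a positive multiple of $e^{-z^2}$ times the Hermite polynomial of even degree $p-1$.

For $c\in\{0,1\}$, consider the finite difference
$$P_c(A):=\sum_{S\subseteq\{1,\dots,p\}}(-1)^{p-|S|}\,g\Big(t_j\Big(c+\sum_{q\in S}A_q\Big)\Big)\in U_j .$$
It equals the integral of $t_j^p\,g^{(p)}\big(t_j(c+\xi_1+\dots+\xi_p)\big)$ over $\prod_q[0,A_q]$. Continuity of $g^{(p)}$ and (P) give
$$P_c(A)\sim t_j^p\,g^{(p)}(ct_j)\,A_1\cdots A_p .$$
Set $y:=P_1(A)-\operatorname{sgn}\big(g^{(p)}(0)\big)P_0(B)$. This is a difference of two eventually positive terms. The second divided by the first is $\asymp\rho(t_i)/g^{(p)}(t_j)$. By (P), this ratio tends to $0$ if $i$ precedes $j$, and to $\infty$ otherwise. ∎

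*Part (i).* Let $j$ be the least index such that $\tau$ and $\tau'$ have different block patterns on $1,\dots,j$. Let $k$ be their common last record among $1,\dots,j-1$. The orders agree on $k,\dots,j-1$, and $k$ comes first there. Some $i$ in this range must compare differently with $j$ in the two orders, since otherwise the block patterns would agree. Say that $i$ precedes $j$ in $\tau$ only. Then $k$ precedes $j$ in $\tau$.

*Case A: $j$ precedes $k$ in $\tau'$.* Along $\tau$, the signal $u_{k,j}$ is $k$-small and tends to $0$. Along $\tau'$, layer $j$ precedes $k,\dots,j-1$, so $u_{k,j}\to1$ by (P). Take $y:=1-2u_{k,j}$.

*Case B: $k$ precedes $j$ in both orders.* Then $i>k$. Use only layers $k,\dots,j-1$, among which $k$ is the only record. By Lemma 8(a), layer $j-1$ remembers $i$ with $p=1$, through the same signals for both orders. Lemma 9 gives $y$.

In both cases $y\in U_j$ has opposite eventual signs along $\tau$ and $\tau'$. The maps $s\mapsto g(t_\ell s)$ carry this sign to layer $L$. Each construction has bounded width and depends only on $(k,i,j)$. Placing them all side by side gives width $O(L^3)$.

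*Part (iii).* Let $j$ be the least index such that the orders differ on $1,\dots,j$. Let $k$ be the layer annealed first among $1,\dots,j-1$. After exchanging the orders if necessary, some $i<j$ precedes $j$ in $\tau$ only. Case A is unchanged. In Case B, layer $j-1$ remembers $i$ by Lemma 8(b), and Lemma 9 applies. ∎

### Proof of Theorem 2(ii)

Part (i) gives one implication. For the other, let $g=\tanh$ and let $\tau,\tau'$ have the same block pattern. We show by induction on $L$ that every read-out $y$ has the same eventual sign along both. For $L=0$, the read-out is constant.

Both orders start with their last record $k$. They agree on $k,\dots,L$ and have the same block pattern on $1,\dots,k-1$. Write $y=\Psi(\mathbf x_k;t_{>k})$, where $\Psi$ is definable and jointly real-analytic.

*Expansion.* Every linear combination of the pre-activations $s_{k,j}$ is a read-out of the first $k-1$ layers. By induction, its eventual sign is the same along both orders. Let $\eta_j$ be the eventual sign of $s_{k,j}$. Put $J:=\{j:\eta_j\neq0\}$ and $r_j:=\eta_js_{k,j}$ for $j\in J$.

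Wherever $\operatorname{sgn}s_{k,j}=\eta_j$ for all $j$, we have $x_{k,j}=0$ for $j\notin J$, and
$$x_{k,j}=\eta_j\frac{1-z_j}{1+z_j},\qquad z_j:=e^{-2t_kr_j},\qquad j\in J .$$
Expanding at $z=0$ gives
$$y=\sum_{m\in\mathbb N^J}c_m(t_{>k})\,z^m,\qquad z^m=e^{-2t_k\langle m,r\rangle}.\tag{4}$$
For fixed $t_{>k}$, the series converges absolutely near $z=0$. The coefficients $c_m$ are definable and analytic, and are the same for both orders.

*Ordering the exponents.* Write $m\trianglelefteq m'$ if $\langle m'-m,r\rangle\ge0$ eventually. By Lemma 7(i) and the induction hypothesis, this is a total preorder common to $\tau$ and $\tau'$. Increasing a coordinate of $m$ strictly increases $m$ in this preorder. By Lemma 7(iv), equivalent exponents have identical functions $\langle m,r\rangle$.

Dickson's lemma states that a subset of $\mathbb N^J$ has finitely many coordinatewise minimal elements. It follows that each equivalence class $E$ is finite, and that each non-empty set of classes has a least element. Put $c_E:=\sum_{m\in E}c_m$.

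If every $c_E$ vanishes identically, then (4) gives $y=0$ eventually along both orders. Otherwise, let $E$ be the least class with $c_E\not\equiv0$, and choose $m^0\in E$. By Lemma 7(i) and (iv), $c_E$ has a non-zero eventual sign $\kappa$. This sign is the same along both orders, because $c_E$ depends only on $t_{>k}$.

*The leading class decides.* The exponents strictly above $E$ have finitely many coordinatewise minimal elements $m^1,\dots,m^Q$. Along either order, the following finitely many conditions hold eventually:
$$\operatorname{sgn}s_{k,j}=\eta_j\ \text{ for all }j,\qquad \langle m^q-m^0,r\rangle>0\ \text{ for }1\le q\le Q,\qquad \operatorname{sgn}c_E=\kappa .$$
They do not involve $t_k$. Fix the other variables so that they hold, and let $t_k\to\infty$. Then $z\to0$. In (4), the classes below $E$ contribute zero. By absolute convergence, the classes above $E$ contribute $O\big(\sum_{q\ge1} z^{m^q}\big)=o(z^{m^0})$. Thus $y=(c_E+o(1))\,z^{m^0}$.

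Since both orders start with $k$, the eventual sign of $y$ is $\kappa$ along both. ∎

### Proof of Theorem 3

Suppose that $\tau$ starts with $k$, and let $\mathbf v$ be the eventual sign vector of $\mathbf s_k$. Write $\mathbf x_L=\Psi(\mathbf x_k;t_{>k})$. If the other variables are fixed so that $\operatorname{sgn}\mathbf s_k=\mathbf v$, then $\mathbf x_k\to\mathbf v$ as $t_k\to\infty$. Hence $\mathbf x_L-\Psi(\mathbf v;t_{>k})\to0$ along $\tau$. The vector $\mathbf v$ consists of decisions of the first $k-1$ layers, so the three conditions are sufficient.

For necessity, note that a feature converging to $\pm1$ keeps its limit under $x\mapsto g(t_\ell x)$.

- Suppose that the orders start with $k$ and $k'>k$, respectively. Then $u_{k,k'}$ tends to $0$ along the first and to $1$ along the second. If $k'<L$, pass $2u_{k,k'}-1$ to the remaining layers.
- Suppose that both start with $k$ but are not decision-equivalent on $1,\dots,k-1$. Theorem 2 gives a read-out $y$ with opposite eventual signs. The feature $g(t_ky)$ then has limits $+1$ and $-1$.
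- Suppose that they are not feature-equivalent on $k+1,\dots,L$. Use a witnessing network on those layers, with its input absorbed into the biases.

This proves the characterisation. The two restrictions of an order can be chosen independently, which gives the recurrence. The values of $d_L$ come from Theorem 2.

For the growth rates, consider a recurrence $F_L=\sum_{j=1}^Lw_jF_{L-j}$ with $F_0=1$ and $w_j>0$. Suppose that $\sum_{j=1}^{L-1}w_jw_{L-j}=o(w_L)$. Then
$$1\le F_L/w_L\le1+o(1)\max_{1\le j<L}F_j/w_j ,$$
so $F_L/w_L$ is bounded, and therefore tends to $1$. Since $\sum_{j=1}^{L-1}(j-1)!\,(L-j-1)!=O((L-2)!)$, the hypothesis holds for $w_j=(j-1)!$. This gives $a_L\sim(L-1)!$. Since $j(L-j)\ge L-1$, it also holds for $w_j=a_{j-1}=\Theta((j-1)!/j)$. This gives $f_L\sim(L-2)!$ for logistic noise. ∎

### Proof of Corollary 4

Place side by side a separating read-out for each pair of classes, and a chain $x\mapsto g(t_\ell x)$ for each input bit. The first sign layer eventually outputs a vector in $\{-1,0,1\}^q$ that determines both the input and the class.

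The weights $1,3,\dots,3^{q-1}$ encode this vector injectively as an integer $z$. The second sign layer computes $\operatorname{sgn}(2(z-c)+1)$ for every possible value $c$. By telescoping, any $\pm1$-valued function of $z$ is an integer affine combination of these outputs, and the third sign layer returns it. Finally, duplicate neurons to make the weights ternary. ∎

### Proof of Proposition 5

Let $C$ bound the absolute values of all pre-activations and all entries $\pi_{i,0}$. We prove by induction that, if layer $\ell$ has groups $G_1,\dots,G_M$, there are positive functions $e_1,\dots,e_M$ such that:

- **(a)** $e_1$ is $\ell$-small, $e_{q+1}=o(e_q)$, and $e_M\ge\bar g(Ct_\ell)$;
- **(b)** $x_{\ell,j}=v_{\ell,j}(1-e_q)+o(e_M)$ for $j\in G_q$, and $x_{\ell,j}=o(e_M)$ if $v_{\ell,j}=0$.

These imply the proposition. Below, $e_q$ refers to layer $\ell-1$ and $e'_q$ to layer $\ell$.

*Layer $\ell$ is not inverted.* For $\ell\ge2$, we have $s_{\ell,i}=\pi_{i,0}+O(e_1)$. Since $g$ is Lipschitz and $\ell-1$ precedes $\ell$, (P) gives
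$$x_{\ell,i}=g(t_\ell\pi_{i,0})+O(t_\ell e_1)=g(t_\ell\pi_{i,0})+o\big(\bar g(Ct_\ell)\big).$$
For $\ell=1$, this holds without an error term. Let $\alpha_1<\alpha_2<\cdots$ be the distinct non-zero values of $|\pi_{i,0}|$, and put $e'_q:=\bar g(t_\ell\alpha_q)$. Then (b) holds, and (a) follows from the light tail.

*Layer $\ell$ is inverted.* With $e_0:=1$, the induction hypothesis gives
$$s_{\ell,i}=\sum_{q=0}^M\pi_{i,q}e_q+o(e_M).$$
The profiles are integer vectors, non-zero and distinct up to sign. So, eventually:

- $s_{\ell,i}$ has sign $v_{\ell,i}$;
- the numbers $|s_{\ell,i}|$ are ordered as the vectors $v_{\ell,i}\pi_i$ are ordered lexicographically;
- these numbers, and the gaps between them, are at least $e_M/2\ge\delta:=\bar g(Ct_{\ell-1})/2$.

The new groups are singletons. Put $e'_q:=\bar g(t_\ell|s_{\ell,i}|)$ for the neuron $i$ in the $q$-th group, so that (b) holds exactly.

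The quantity $\delta$ depends only on $t_{\ell-1}$, and $\ell$ precedes $\ell-1$. Hence $t_\ell\delta\ge\sqrt{t_\ell}$ eventually, and $\bar g(Ct_\ell)\le e'_q\le\bar g(\sqrt{t_\ell})$. Finally, the light tail and (P) give
$$\frac{e'_{q+1}}{e'_q}\le\sup_{z\ge\sqrt{t_\ell}}\frac{\bar g\big((1+\delta/C)z\big)}{\bar g(z)}\to0 .$$
This proves (a). ∎

### Proof of Theorem 6

Here all asymptotics refer to $n\to\infty$. Let $S$ be a sum of between $n/2$ and $n$ independent uniform elements of $\{-1,0,1\}$. The local central limit theorem gives absolute constants $c,C>0$ such that, for large $n$ and integer $a$,
$$\mathbb P(S=a)\le C/\sqrt n\ \text{ for all }a,\qquad \mathbb P(S=a)\ge c/\sqrt n\ \text{ for }|a|\le\sqrt n.\tag{5}$$
There are finitely many sets $D$, so it suffices to treat each set and each pair separately. We reveal the weights one layer at a time. Given the previous layers, the profiles of different neurons are independent.

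*Part (i).* We show inductively that, with probability $1-o(1)$, each layer does not fail, has at least $3n/4$ non-zero values, and has at least $n^{1/5}$ groups.

At a non-inverted layer, (5) applies to each $\pi_{i,0}$. The expected number of zeros is $O(\sqrt n)$, so Markov's inequality gives the bound $3n/4$. The first $\lceil n^{1/5}\rceil$ neurons have distinct non-zero values $|\pi_{i,0}|$, except with probability $O(n^{2/5-1/2})$.

At an inverted layer, the entries $\pi_{i,1},\dots,\pi_{i,M}$ are independent. Each takes any given value with probability at most $1/3$. The failure probability is therefore at most $2n^2\,3^{-M}=o(1)$. Without failure, there are $n$ non-zero values and $n$ groups.

These events do not involve the noise, so Proposition 5 gives (i).

*Part (ii).* The two runs agree before layer $k$. At layer $k$, their values differ exactly where $\pi_{i,0}=0$. By (5) and Chebyshev's inequality, there are $\Theta(\sqrt n)$ such neurons with probability $1-o(1)$.

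Suppose now that the values $\mathbf v,\mathbf v'$ at some layer differ in $h$ coordinates, with $h\to\infty$ and $h=o(n)$. For a neuron of the next layer, write its two leading profile entries as $S+Y$ and $S+Y'$. Here $S$ collects the coordinates on which $\mathbf v$ and $\mathbf v'$ agree. It has at least $n/2$ terms with non-zero value, and is independent of $(Y,Y')$.

The neuron's two values differ if $S$ lies strictly between $-Y$ and $-Y'$. They agree if $S$ lies outside the closed interval with these endpoints. By (5), the closed interval contains $S$ with probability at most
$$C\big(1+\mathbb E|Y-Y'|\big)/\sqrt n=O\big(\sqrt{h/n}\big).$$
The difference $Y-Y'$ is a sum of $h$ independent, bounded, centred terms, with total variance at least $2h/3$. By the central limit theorem, $|Y-Y'|\ge\sqrt h$ with probability bounded away from zero. By Chebyshev's inequality, $|Y|,|Y'|\le\sqrt n$ with probability $1-o(1)$. So by (5), the open interval contains $S$ with probability $\Omega(\sqrt{h/n})$.

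Independence across neurons now shows that the next layer has $\Theta(\sqrt{nh})$ differences with probability $1-o(1)$. Iterating from $h=\Theta(\sqrt n)$ gives (ii).

Finally, all $2^{L-1}$ sets $D$ occur. The empty set gives the quantised features and arises only from the forward order. ∎
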